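# A short proof of the data-based conditions for output synchronization of heterogeneous leader-follower systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of a theorem of Jiao, van Waarde, Trentelman, Camlibel and Hirche. The theorem characterizes when exact input, state and disturbance data determine an output synchronizing protocol, of a prescribed form, for unknown linear followers. The leader has simple eigenvalues on the unit circle and communicates with the root of a spanning tree, and disturbances are absent or decay once the protocol is running. The proof rests on one observation: a feedback that leaves the span of the data holds some system consistent with the data at a nonzero equilibrium. The case of disturbance-free data is included, and a small example illustrates the argument.

## I. Introduction

Output synchronization of heterogeneous agents with known models is governed by regulator equations, see e.g. [1], [2]. If only data are available, one may ask for a single protocol that works for all models consistent with them. This is the informativity point of view of [3]. In [4, Theorem 4], Jiao et al. give necessary and sufficient conditions on the data for such a protocol to exist.

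The proof in [4] combines three results. The first is a model-based synchronization criterion, for whose proof the reader is referred to [2]. The second characterizes informativity for stabilization [5, Lemma 12]. It is proved, following [3, Lemma 15], by a limit of spectral radii, a nilpotency argument and a passage from kernels to images. The third is a data-based form of the regulator equations [4, Lemma 3], modeled on [6]. For the coupling gain, [4] refers to the Riccati design of [7].

In [8], the theorem is carried over to a different network architecture along the same route. More recently, in the proof of [9, Theorem 1], a rank condition for stabilization is obtained from the unbounded traces of a family of rank-one perturbations. That argument can replace the nilpotency step, and it is the shortest alternative known to us.

In the present paper, we prove [4, Theorem 4] directly, under its own assumptions on the leader and the graph, for zero or decaying closed-loop disturbances. The starting point is that a consistent system can send a vector outside the span of the data to any next state we choose. If the feedback produced such a vector at a state $x\neq0$, we could choose the next state to be $x$ again, and the follower would never move. The same freedom gives the data-based regulator equations. We need neither nilpotency nor trace estimates, and no kernel-image duality, Sylvester equation or Riccati inequality. None of the results cited above is invoked.

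The other ingredients are known, and we prove them for completeness. The error coordinates are those of [2], [8], and using the leader's own matrix as coupling gain is familiar from distributed observers [10]. The idea of altering a consistent system to give it a forbidden eigenvalue occurs, with left eigenvectors and for controllability and stabilizability, in [3, Theorem 8] and [9, Section V].

Section II fixes notation and Section III states the problem. Section IV contains two elementary lemmas, and Section V the theorem and its proof. An example follows in Section VI, and conclusions in Section VII.

## II. Notation and graph theory

### A. Notation

We write $\operatorname{im}Z$ for the column space of $Z$, $\operatorname{col}(\cdot)$ for vertical stacking and $\otimes$ for the Kronecker product. For a signal $x$ we put $x^+(k)=x(k+1)$, and all limits are for $k\to\infty$.

A square matrix $T$ is *stable* if its eigenvalues have modulus less than one, or equivalently if $T^k\to0$. In that case $x^+=Tx+f$ and $f\to0$ imply $x\to0$.

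### B. Graph theory

A weighted directed graph on $\{1,\dots,N\}$ without self-loops is given by a nonnegative matrix $\mathcal A=[a_{ij}]$ with zero diagonal. There is an edge from $j$ to $i$ when $a_{ij}>0$. We set $d_i=\sum_j a_{ij}$, $\mathcal D=\operatorname{diag}(d_1,\dots,d_N)$ and $L=\mathcal D-\mathcal A$. A node is the root of a spanning tree precisely when every other node can be reached from it by a directed path.

## III. Problem formulation

We recall the setting of [4]. The leader is
$$
x_r^+=Sx_r,\qquad y_r=Rx_r, \tag{1}
$$
and follower $i\in\{1,\dots,N\}$, of state dimension $n_i\ge1$, is
$$
x_i^+=\bar A_ix_i+\bar B_iu_i+\bar E_iw_i,\qquad y_i=C_ix_i+D_iu_i. \tag{2}
$$
All these matrices are real. We know $S,R,C_i,D_i$, but not the true system $(\bar A_i,\bar B_i,\bar E_i)$.

An experiment provides matrices $X_{i-},U_{i-},W_{i-}$, whose columns are the values of $x_i,u_i,w_i$ at times $0,\dots,\tau-1$, and $X_{i+}$, whose columns are the values of $x_i$ at times $1,\dots,\tau$. Put
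$$
Z_i=\operatorname{col}(X_{i-},U_{i-},W_{i-}),\qquad
\Sigma_i=\{(A,B,E)\mid [A\ \ B\ \ E]\,Z_i=X_{i+}\}.
$$
The members of $\Sigma_i$ are called *consistent*. The true system is one of them.

The admissible protocols are
$$
\begin{aligned}
v_i^+&=Sv_i+\frac{1}{1+d_i+g_i}\,F\Big(\sum_{j=1}^Na_{ij}(v_j-v_i)+g_i(x_r-v_i)\Big),\\
u_i&=K_i(x_i-\Pi_iv_i)+\Gamma_iv_i,
\end{aligned} \tag{3}
$$
with design parameters $F,K_i,\Pi_i,\Gamma_i$. The given weight $g_i\ge0$ is positive when follower $i$ receives the leader's state.

**Assumption 1.** The eigenvalues of $S$ are simple and have modulus one.

**Assumption 2.** The graph of the followers has no self-loops and has a spanning tree whose root $\rho$ satisfies $g_\rho>0$.

Observability of $(R,S)$, which is also assumed in [4], will not be needed.

**Definition 1.** A protocol (3) *achieves output synchronization* if, for all initial states and all disturbances tending to zero,
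$$
y_i-y_r\to0,\qquad \delta_i:=v_i-x_r\to0,\qquad e_i:=x_i-\Pi_iv_i\to0
$$
for every $i$. The data are *informative for output synchronization* if one protocol (3) achieves this for every choice of followers from $\Sigma_1,\dots,\Sigma_N$.

**Remark 1.** The disturbances in the experiment are arbitrary. Those acting in closed loop are left unspecified in [4], whose proof takes them to be zero. Some restriction is unavoidable: if $x_r$ and all $v_j$ start at zero, then $\bar E_iw_i=e_i^+-(\bar A_i+\bar B_iK_i)e_i$, so $e_i\to0$ forces $\bar E_iw_i\to0$. Our necessity proof uses only $w_i=0$. The theorem therefore holds whether Definition 1 is read with zero or with decaying disturbances.

**Problem 1.** Decide from the data whether they are informative for output synchronization, and if so, construct a protocol.

## IV. Preliminary results

### A. Consistent systems outside the span of the data

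**Lemma 1.** If $z\notin\operatorname{im}Z_i$, then for every $\xi\in\mathbb R^{n_i}$ some $(A,B,E)\in\Sigma_i$ satisfies $[A\ \ B\ \ E]\,z=\xi$.

*Proof.* Append $z$ to a basis of $\operatorname{im}Z_i$, and complete the result to a basis of the whole space. Take the linear map that sends $z$ to $\xi$ and agrees with $[\bar A_i\ \ \bar B_i\ \ \bar E_i]$ on the other basis vectors. It agrees with the true system on $\operatorname{im}Z_i$, so it is consistent. ∎

### B. Convergence of the controller states

Let $G=\operatorname{diag}(g_1,\dots,g_N)$, and let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $H=(I+\mathcal D+G)^{-1}(L+G)$. By (1) and (3), the vector $\Delta=\operatorname{col}(\delta_1,\dots,\delta_N)$ satisfies
$$
\Delta^+=(I\otimes S-H\otimes F)\,\Delta. \tag{4}
$$

**Lemma 2.** If all $S-\lambda_jF$ are stable, then $\Delta\to0$. Under Assumptions 1 and 2, these matrices are stable for $F=S$.

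*Proof.* Triangularizing $H$ over $\mathbb C$ makes the matrix in (4) block triangular with diagonal blocks $S-\lambda_jF$. This proves the first claim.

For $F=S$ the blocks are $(1-\lambda_j)S$, so it suffices to show that $|1-\lambda_j|<1$. Suppose instead that $H\eta=\lambda\eta$ with $|1-\lambda|\ge1$ and $\max_i|\eta_i|=1$. Since $I-H=(I+\mathcal D+G)^{-1}(I+\mathcal A)$, every node $i$ with $|\eta_i|=1$ satisfies
$$
1+d_i+g_i\le\Big|\eta_i+\sum_ja_{ij}\eta_j\Big|\le1+\sum_ja_{ij}|\eta_j|\le1+d_i.
$$
Hence $g_i=0$, and $|\eta_j|=1$ whenever $a_{ij}>0$. Following the spanning tree backwards from such a node gives $g_\rho=0$, contrary to Assumption 2. ∎

## V. Data-driven output synchronization

We can now prove the theorem of Jiao et al.

**Theorem 3** ([4, Theorem 4]). Under Assumptions 1 and 2, the data are informative for output synchronization if and only if, for every $i$:

1. $X_{i-}$ has a right inverse $X_{i-}^\dagger$ with $X_{i+}X_{i-}^\dagger$ stable and $W_{i-}X_{i-}^\dagger=0$;
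2. some matrix $M_i$ satisfies
$$
X_{i+}M_i=X_{i-}M_iS,\qquad W_{i-}M_i=0,\qquad (C_iX_{i-}+D_iU_{i-})M_i=R.
$$

In that case, a protocol that works for all consistent followers is given by any $F$ making all $S-\lambda_jF$ stable (for instance $F=S$), together with
$$
K_i=U_{i-}X_{i-}^\dagger,\qquad \Pi_i=X_{i-}M_i,\qquad \Gamma_i=U_{i-}M_i. \tag{5}
$$

*Proof.* We treat one follower at a time and drop the index $i$. For a protocol (3) and a system $(A,B,E)\in\Sigma$, put
$$
P=A\Pi+B\Gamma-\Pi S,\qquad Q=C\Pi+D\Gamma-R.
$$
Substituting $x=e+\Pi v$ and $u=Ke+\Gamma v$, and using $Sv-v^+=S\delta-\delta^+$, gives
$$
\begin{aligned}
e^+&=(A+BK)e+Pv+\Pi(S\delta-\delta^+)+Ew,\\
y-y_r&=(C+DK)e+Qv+R\delta.
\end{aligned} \tag{6}
$$
Moreover, whenever two matrices $X_-^\dagger$ and $M$ satisfy
$$
Z\,[X_-^\dagger\ \ M]=\begin{bmatrix}I&\Pi\\K&\Gamma\\0&0\end{bmatrix}, \tag{7}
$$
the equation $[A\ \ B\ \ E]Z=X_+$ gives
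$$
A+BK=X_+X_-^\dagger,\qquad P=X_+M-X_-MS,\qquad Q=(CX_-+DU_-)M-R. \tag{8}
$$

($\Leftarrow$) Assume 1) and 2), and choose the protocol as stated. By Lemma 2, a suitable $F$ exists, and any such $F$ gives $\delta\to0$. Equation (7) holds by 1), 2) and (5). By (8), every consistent system then has $A+BK$ stable, $P=0$ and $Q=0$. The first line of (6) now gives $e\to0$, and the second gives $y-y_r\to0$.

($\Rightarrow$) Let a protocol work for all consistent followers, and take any $(A,B,E)\in\Sigma$. Set the disturbances to zero and start all controller states at $x_r(0)$. By (4), $\delta=0$ and $v(k)=S^kx_r(0)$.

For $x_r(0)=0$, (6) reads $e^+=(A+BK)e$ with $e(0)$ arbitrary, so $A+BK$ is stable. For arbitrary $x_r(0)$, the limits $e\to0$ and $y-y_r\to0$ in (6) give $PS^k\to0$ and $QS^k\to0$. Multiplying on the right by $S^{-k}$, which is bounded by Assumption 1, gives $P=0$ and $Q=0$.

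These conclusions hold for every consistent system, so we can apply Lemma 1 twice.

- For $x\ne0$, no consistent system sends $\operatorname{col}(x,Kx,0)$ to $x$, because the stable matrix $A+BK$ fixes no nonzero vector. Hence $\operatorname{col}(x,Kx,0)\in\operatorname{im}Z$.
- For any $v$, no consistent system sends $\operatorname{col}(\Pi v,\Gamma v,0)$ to a vector other than $\Pi Sv$, because $P=0$. Hence $\operatorname{col}(\Pi v,\Gamma v,0)\in\operatorname{im}Z$.

Thus every column on the right of (7) lies in $\operatorname{im}Z$, so (7) has a solution $X_-^\dagger,M$. Since $A+BK$ is stable, $P=0$ and $Q=0$, equations (7) and (8) give 1) and 2). ∎

Because (7) contains (5), the proof also shows that the matrices $K_i,\Pi_i,\Gamma_i$ of every protocol that works for all consistent followers have the form (5).

**Remark 2.** The main saving is in the first application of Lemma 1. In [3], [5], the same inclusion is reached through the solutions of $[A_0\ \ B_0\ \ E_0]Z=0$. These are scaled to infinity to show that $A_0+B_0K$ is nilpotent, a second perturbation shows that it is zero, and the resulting inclusion of kernels is dualized. The trace argument of [9] shortens this, but keeps the annihilating vectors, the unbounded family of systems and a spectral bound.

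Here one system with one constant trajectory suffices, and even linearity of the feedback plays no role. Indeed, let $u=\kappa(x)$ be any feedback that, for $w=0$, drives every consistent system to zero from every initial state. Then $\operatorname{col}(x,\kappa(x),0)\in\operatorname{im}Z$ for all $x\ne0$, since otherwise Lemma 1 makes $x$ an equilibrium.

The second application of Lemma 1 is a direct form of the kernel argument in [4, Lemma 3] and [6].

Finally, consider followers without a disturbance input. The consistent systems are then the pairs $(A,B)$ with $AX_{i-}+BU_{i-}=X_{i+}$.

**Proposition 4** ([4, Proposition 6]). Under Assumptions 1 and 2, Theorem 3 holds for disturbance-free followers with the two equations involving $W_{i-}$ omitted.

*Proof.* Delete $E$, $w$ and the third block row in Lemma 1 and in the proof above. ∎

## VI. Illustrative example

Take $S=R=1$ and one disturbance-free follower with $g_1=1$. Let it have a scalar state, output $y=x$ and true matrices $\bar A=2$, $\bar B=[1\ \ 1]$. A two-step experiment gives
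$$
X_-=[1\ \ 1],\qquad U_-=\begin{bmatrix}-1&0\\0&-2\end{bmatrix},\qquad X_+=[1\ \ 0].
$$
The consistent systems are $A=a$, $B=[a-1\ \ \ a/2]$ with $a\in\mathbb R$, so the follower is not identified.

The conditions of Proposition 4 hold with $X_-^\dagger=\operatorname{col}(0,1)$ and $M=\operatorname{col}(1,0)$. They give $K=\operatorname{col}(0,-2)$, $\Pi=1$ and $\Gamma=\operatorname{col}(-1,0)$. With $F=1$, the closed loop is
$$
x^+=v,\qquad v^+=\tfrac12(v+x_r)
$$
for every $a$, and the output synchronizes.

The gain $K'=\operatorname{col}(-2,0)$ also stabilizes the true system, since $\bar A+\bar BK'=0$. However, $\operatorname{col}(1,K')\notin\operatorname{im}Z$, so Lemma 1 provides a consistent system that stays at $x=1$ under $u=K'x$. It is the one with $a=1$.

## VII. Conclusions and future work

We have proved both directions of the informativity theorem of [4], together with its design formulas, from elementary linear algebra. Both conditions on the data come from the fact that a consistent system is unconstrained outside the span of the data.

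Lemma 1 relies on exact data and on measured disturbances in the experiment. If these disturbances are only known to be bounded, a vector inside the span may also have many possible next states. It would be of interest to know whether a similarly direct argument applies in that setting.
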